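# A Representer Theorem for Hard Holonomic Constraints without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A representer theorem is proved for agents that minimize a quadratic parsimony index on the Sobolev space $\mathcal W^{k,2}$, $k>d/2$, under hard constraints $f(x)\in K(x)$. The sets $K(x)$ are arbitrary. No constraint qualification is assumed, and no additional smoothness of the minimizer is required. The reaction of the constraints at every local minimizer is shown to be the sum of an absolutely convergent series of *normal layers*. These are measures on the contact set that act on derivatives of order less than $k$ and are pointwise non-negative on the localizable tangent variations. Derivatives are needed only on a closed nowhere dense set. For an invertible regularization operator on $\mathbb R^d$, the series gives an expansion of the minimizer in terms of the Green function. For convex constraints, the representation is also sufficient for global optimality. Under the classical Jacobian condition, it reduces to the Euler-Lagrange equations of support constraint machines. In general, the order $k-1$ cannot be lowered and the series cannot be replaced by a finite sum.

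**Keywords:** learning from constraints, representer theorems, constraint reactions, Lagrange multipliers, constraint qualifications, capacities.

## 1. Introduction

### 1.1 Motivations

The theory of support constraint machines rests on Theorem 18 of Gnecco et al. (2015). For hard constraints $\phi_i(x,f(x))=0$, or their unilateral counterparts, that theorem represents a local minimizer as

$$f^o=\sum_{i=1}^m\gamma^{-1}g*\omega_i,\qquad \omega_i=-\lambda_i\nabla_f\phi_i(\cdot,f^o),\tag{1}$$

where $g$ is the Green function of the regularization operator. It assumes that there are fewer constraints than tasks, that $f^o$ is of class $\mathcal C^{2k}$, and that the gradients of the active constraints are linearly independent along $f^o$. We call the last assumption the *Jacobian condition*. Formula (1) also requires each constraint to be imposed on all of $\mathbb R^d$.

The Jacobian condition fails in ordinary situations. It fails when a non-negative function must interpolate a zero datum, when an upper and a lower bound touch, and when both factors of the logic constraint $f_1(1-f_2)=0$ vanish. Without the condition, the reaction need not even be a measure. We ask which exact representation holds for every constraint.

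### 1.2 Overview of the main results

Degenerate constraints on the values of $f$ imply constraints on its derivatives. For instance, for $f$ of class $\mathcal C^2$, the conditions $f\ge0$ and $f(z)=0$ imply $\nabla f(z)=0$ and $D^2f(z)\succeq0$. Theorem 5 shows that such implied pointwise constraints account for the whole reaction. When the regularization operator is invertible on $\mathbb R^d$, it replaces (1) by

$$f^o=\sum_{\nu=1}^\infty\ \sum_{j=0}^{k-1}\ \sum_{|\alpha|\le j}(-1)^{|\alpha|}\gamma^{-1}D^\alpha g*(c_{\nu,j,\alpha}\,\sigma_{\nu,j}).\tag{2}$$

The series in $\nu$ converges absolutely in $\mathcal W^{k,2}$. The $\sigma_{\nu,j}$ are positive measures on the contact set, and the coefficients satisfy an exact pointwise normality condition at $f^o$. The terms with $j\ge1$ are carried by a closed nowhere dense set. The theorem also gives an integral multiplier rule, and a converse for convex constraints.

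### 1.3 Related literature

Multiplier rules in Banach spaces usually rely on a qualification (Zowe and Kurcyusz (1979)). In the kernel setting, Aubin-Frankowski and Szabó (2022) tighten affine shape constraints and prove a representer theorem for the tightened problem. Without qualification, one has sequential and asymptotic optimality conditions (Thibault (1997); Jeyakumar et al. (2003); Börgens et al. (2020)). In those conditions, gradients are taken at nearby points or complementarity holds only in the limit. By contrast, every term of (2) is normal at $f^o$ itself. The use of implied constraints has a finite-dimensional antecedent in facial reduction (Borwein and Wolkowicz (1981)).

The analytic background is spectral synthesis. Whitney (1948) described closed ideals of smooth functions by jets, and Khanin (1984) studied this question for functions with generalized derivatives. Hedberg (1981) and Hedberg and Wolff (1983) approximated Sobolev functions whose jets vanish on a closed set. Our Lemma 12 adapts the central idea of Netrusov's proof of their theorem: cutoffs are distributed over many scales, with weights that have a divergent sum (Adams and Hedberg (1996), Chapter 10).

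In first-order Sobolev spaces, pointwise descriptions of convex sets and integral representations of convex local functionals were obtained by Dal Maso et al. (1992, 1994). The identity (8) below is of the type studied by Brezis and Browder (1982). We are not aware of an earlier series representation such as (2) for arbitrary constraints.

Section 2 introduces the setting, and Section 3 proves the representer theorem. Section 4 treats special cases and sharpness. Section 5 discusses open issues. The Appendix contains three technical lemmas.

## 2. Learning from arbitrary hard constraints

### 2.1 Task space and admissible variations

Let $k>d/2$ be an integer. We write $H^s:=\mathcal W^{s,2}(\mathbb R^d)$ and $\mathcal F:=(H^k)^n$, with dual $\mathcal F^*$. The space $H^k$ is an algebra of bounded continuous functions. We denote by $\mathcal D_+$ the non-negative functions in $\mathcal C_0^\infty(\mathbb R^d)$.

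Let $\mathcal X$ be $\mathbb R^d$ or a bounded Lipschitz domain. Let $P$ be a vector of constant-coefficient differential operators of order at most $k$, let $L:=(P^\star)'P$, and let $\gamma_1,\dots,\gamma_n>0$. The parsimony index is

$$\mathcal E(f):=\sum_{i=1}^n\gamma_i\int_{\mathcal X}|Pf_i|^2dx .$$

Working in $\mathcal F$ loses no generality when $\mathcal X$ is bounded, since a local minimizer on $\mathcal X$ extends to a local minimizer in $\mathcal F$. We call $L$ *invertible* if it is an isomorphism from $H^k$ onto $H^{-k}$. In that case, its Green function is $g:=L^{-1}\delta\in H^k$.

**Definition 1** [CONSTRAINTS AND REACTION] *Given arbitrary sets $K(x)\subseteq\mathbb R^n$, a function $f\in\mathcal F$ is* feasible *if $f(x)\in K(x)$ for every $x\in\mathbb R^d$. The* reaction *at a feasible $f^o$ is the element of $\mathcal F^*$ given by*

$$\omega(h):=\sum_{i=1}^n\gamma_i\int_{\mathcal X}Pf_i^o\cdot Ph_i\,dx .$$

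*The* contact set $\Gamma$ *consists of the points $x$ such that $(x,f^o(x))$ is not interior to the graph of $K$.*

Thus $\omega=\gamma Lf^o$ on $\mathcal X$. Definition 1 covers any collection of bilateral and unilateral holonomic or pointwise constraints, each imposed on its own set.

**Definition 2** [ADMISSIBLE VARIATIONS] *A* tangent vector *at $f^o$ is a limit in $\mathcal F$ of quotients $(f_l-f^o)/t_l$, with $f_l$ feasible and $t_l\downarrow0$. A function $v\in\mathcal F$ is an* admissible variation *if, for every $\eta\in\mathcal D_+$, the product $\eta v$ lies in the closed convex hull of the tangent vectors. We denote the set of admissible variations by $T$. The* degeneracy set $\Delta$ *consists of the points near which the dimension of*

$$S_0(x):=\operatorname{span}\{v(x):v\in T\}$$

*is not constant.*

The set $T$ is a closed convex cone, stable under multiplication by $\mathcal D_+$. Using expanding cutoffs, one sees that $T$ lies in the closed convex hull of the tangent vectors.

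The set $\Delta$ is closed and nowhere dense. Indeed, $\dim S_0$ is lower semicontinuous, so it is constant near any point where it attains its maximum over an open set.

### 2.2 Jets and polar sets

The *jet* $J^ju(x)$ is the list of the Lebesgue values of $D^\alpha u$ at $x$, for $|\alpha|\le j$, when they all exist. For an integer $s\ge1$, a set is *$s$-polar* if its Bessel capacity $C_{s,2}$ is zero. Averages are denoted by $\operatorname{avg}$. We use the following standard facts (Adams and Hedberg (1996), Chapters 2 and 6).

- **(P1)** A Borel set is $s$-polar if and only if every positive measure in $H^{-s}$ vanishes on it. Countable unions of $s$-polar sets are $s$-polar. An $s$-polar set is Lebesgue-null, is $s'$-polar for $1\le s'\le s$, and is empty if $s>d/2$. A positive measure dominated by one in $H^{-s}$ belongs to $H^{-s}$.
- **(P2)** If $A$ is $s$-polar, there is a non-negative $w\in L^2$ whose Bessel potential of order $s$ is infinite on $A$. By the size of the Bessel kernel, the sum $U_sw(x):=\sum_{i\ge0}2^{-is}\operatorname{avg}_{B(x,2^{-i})}w$ is then infinite on $A$.
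- **(P3)** Every $u\in H^s$ has Lebesgue values outside an $s$-polar set. Every convergent sequence in $H^s$ has a subsequence whose Lebesgue values converge to those of the limit outside an $s$-polar set. For a positive measure $\sigma\in H^{-s}$, one has $\int|u|\,d\sigma\le C\|\sigma\|_{H^{-s}}\|u\|_{H^s}$.

**Definition 3** [ORDER FUNCTION] *An* order function *is a Borel map $r:\mathbb R^d\to\{0,\dots,k-1\}$ such that $\{r<j\}$ is $(k-j)$-polar for $1\le j\le k-1$.*

The minimum of countably many order functions is an order function. For $u\in\mathcal F$, so is the map that assigns to $x$ the largest $j\le k-1$ for which $J^ju(x)$ exists.

### 2.3 Normal layers

**Definition 4** [NORMAL LAYERS AND ELEMENTARY REACTIONS] *Let $0\le j\le k-1$. Let $\sigma\in H^{-(k-j)}$ be a positive measure with compact support, and let $c=(c_\alpha)_{|\alpha|\le j}$ be a bounded Borel field, with $c_\alpha(x)\in\mathbb R^n$. The functional*

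$$\Lambda(h):=\int c(x)\cdot J^jh(x)\,d\sigma(x)$$

*is a* normal layer of order $j$ *if, for each $v\in T$,*

$$c(x)\cdot J^jv(x)\ge0\quad\text{for }\sigma\text{-almost every }x.\tag{3}$$

*It is* bilateral *if equality holds in (3) for each $v\in T$. An* elementary reaction *is a finite sum of normal layers, in which those of positive order are carried by $\Delta$.*

By (P3), $\Lambda\in\mathcal F^*$. As a distribution, $\Lambda=\sum_\alpha(-1)^{|\alpha|}D^\alpha(c_\alpha\sigma)$. Two normal layers of the same order add up to one, whose measure is the sum of their measures.

Near a point outside $\Gamma$, all test functions are admissible, so (3) forces $c=0$ almost everywhere. Hence all layers can be taken to be carried by $\Gamma$.

## 3. The representer theorem

**Theorem 5** [REPRESENTER THEOREM FOR ARBITRARY HARD HOLONOMIC CONSTRAINTS] *Let $k>d/2$, let the sets $K(x)$ be arbitrary, and let $f^o$ be a local minimizer of $\mathcal E$ among the feasible functions, with reaction $\omega$. Then the following hold.*

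*(i) There are finite positive measures $\mu_j$ and Borel fields $c_j$, $0\le j\le k-1$, such that $\mu_j$ vanishes on $(k-j)$-polar sets and is carried by $\Delta$ when $j\ge1$. Every $v\in T$ satisfies $c_j\cdot J^jv\ge0$ $\mu_j$-almost everywhere, and*

$$\omega(v)=\sum_{j=0}^{k-1}\int c_j\cdot J^jv\,d\mu_j .\tag{4}$$

*(ii) For every $\varepsilon>0$ there are elementary reactions $\omega_1,\omega_2,\dots$ such that*

$$\omega=\sum_{\nu=1}^\infty\omega_\nu,\qquad\sum_{\nu=1}^\infty\|\omega_\nu\|_{\mathcal F^*}\le\|\omega\|_{\mathcal F^*}+\varepsilon .$$

*(iii) If $\mathcal X=\mathbb R^d$ and $L$ is invertible, then $f^o=\sum_\nu\gamma^{-1}g*\omega_\nu$, with absolute convergence in $\mathcal F$. That is, (2) holds.*

*(iv) Let every $K(x)$ be convex. Then $T$ is the closed cone generated by the differences $f-f^o$, with $f$ feasible, and $\Delta$ does not depend on $f^o$. Moreover, any feasible function whose reaction has the form (i) or (ii), relative to its own admissible variations, is a global minimizer.*

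**Proof.** Local minimality gives $\omega\ge0$ on tangent vectors, hence on $T$. The proofs of (i) and (ii) use no other property of $\omega\in\mathcal F^*$.

**(i)** *Step 1: a reference measure.* Choose $v_1,v_2,\dots\in T$ with $\|v_\nu\|\le2^{-\nu}$, whose positive multiples are dense in $T$. The distribution $\theta\mapsto\omega(\theta v_\nu)$ is non-negative, so it is a measure. Expanding cutoffs show that its mass is $\omega(v_\nu)$. The sum $\mu$ of these measures is therefore finite, and there are Borel functions $0\le p_\nu\le1$ with

$$\omega(\theta v_\nu)=\int\theta\,p_\nu\,d\mu .\tag{5}$$

By mollification, (5) holds for every compactly supported $\theta\in H^k$.

Choose an order function $r$ that minimizes $\int r\,d\mu$ and is such that all the jets $J^{r(x)}v_\nu(x)$ exist at every $x$. Taking a countable minimum produces one. Then

$$r'\ge r\quad\mu\text{-almost everywhere, for every order function }r'.\tag{6}$$

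Let $A$ be a $(k-j)$-polar Borel set, with $j\ge1$. Taking $r'=j-1$ on $A$ and $r'=k-1$ elsewhere gives $\mu(A\cap\{r\ge j\})=0$. In particular, for each $h\in\mathcal F$, the jet $Jh(x):=J^{r(x)}h(x)$ exists $\mu$-almost everywhere.

Let $S_j(x)$ be the span of the jets $J^jv_\nu(x)$, wherever they all exist. We call $h\in\mathcal F$ *compatible* if, for each $j\le k-1$, one has $J^jh(x)\in S_j(x)$ outside a $(k-j)$-polar set. By (P3), every element of the closed linear span of $T$ is compatible.

*Step 2: a comparison principle.* Let $h\in\mathcal F$, $\Psi\in L^1(\mu)$, and $\chi\in\mathcal D_+$ with $\chi\le1$. Let $E$ be compact and let $r'$ be an order function. Suppose that each $x\in E$ has a finitely supported real sequence $t(x)$ such that

$$J^{r'(x)}h(x)=\sum_\nu t_\nu(x)J^{r'(x)}v_\nu(x).$$

Suppose also that $\sum_\nu t_\nu(x)p_\nu(x)\ge\Psi(x)$ for all $x\in E$ outside a $\mu$-null set $N$. We claim that, for every $\varepsilon>0$, there is $\eta\in\mathcal D_+$ with $\eta\le1$, $\eta=1$ on $E$, and

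$$\omega(\chi\eta h)\ge\int\chi\eta\Psi\,d\mu-\varepsilon .\tag{7}$$

Let $\tau_{x,\nu}$ be the functions given by Lemma 12, and fix $\delta>0$. By Lusin's theorem, for each integer $M\ge1$ there is an open set $O_M\supseteq N$ such that $\int_{O_M}(M+|\Psi|)\,d\mu\le\delta2^{-M}$ and the restrictions of $p_1,\dots,p_M,\Psi$ to its complement are continuous. Put

$$R:=\delta+\sum_M(M+|\Psi|)1_{O_M}.$$

Every $x\in E$ has a neighborhood on which $\sum_\nu\tau_{x,\nu}p_\nu\ge\Psi-R$. To see this, choose $M$ such that $\tau_{x,\nu}=0$ for $\nu>M$ and $\sum_\nu|\tau_{x,\nu}|\le M$. The inequality holds throughout $O_M$, which settles the case $x\in O_M$. If $x\notin O_M$, it holds at the nearby points outside $O_M$ by continuity, since $\tau_{x,\nu}(x)=t_\nu(x)$.

With these neighborhoods, Lemma 12 gives $\eta=\sum_xw_x$ and $V=\sum_{x,\nu}w_x\tau_{x,\nu}v_\nu$ such that $\|\eta h-V\|\le\delta$. By (5),

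$$\omega(\chi V)\ge\int\chi\eta\Psi\,d\mu-\delta\big(\mu(\mathbb R^d)+1\big).$$

For small $\delta$, this proves (7).

*Step 3: the multiplier.* Consider the points $x$ at which some finitely supported $t$ satisfies

$$\sum_\nu t_\nu Jv_\nu(x)=0,\qquad\sum_\nu t_\nu p_\nu(x)=1 .$$

They form a Borel set, since the condition is a comparison of ranks. Let $E$ be a compact subset of it. Applying (7) with $h=0$, $r'=r$, $\Psi=1_E$, and $\chi=1$ on $E$ gives $\mu(E)=0$. So the set is $\mu$-null.

Hence, for $\mu$-almost every $x$, there is a unique $c(x)\in S_{r(x)}(x)$ such that

$$c(x)\cdot Jv_\nu(x)=p_\nu(x)\quad\text{for all }\nu .$$

Solving the Gram system of a basis chosen among the $Jv_\nu(x)$ shows that $c$ is Borel.

Outside $\Delta$, we replace $c$ by a field that acts on values only. Near $x_0\notin\Delta$, the values of some $v_{\nu_1},\dots,v_{\nu_m}$ form a basis of $S_0(x)$. Let $B$ be the matrix with these columns, and let $B^+:=(B'B)^{-1}B'$. If $h\in\mathcal F$ satisfies $h(x)\in S_0(x)$ everywhere, and $\eta$ is a test function supported near $x_0$, then

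$$\eta h=\sum_l\eta\,(B^+h)_l\,v_{\nu_l},\tag{$*$}$$

with compactly supported coefficients in $H^k$. Taking $h=v_\nu$ and using (5), we get $p_\nu=a\cdot v_\nu$ $\mu$-almost everywhere near $x_0$, where $a:=(B^+)'(p_{\nu_l})_l$. Countably many such neighborhoods cover the complement of $\Delta$, so the replacement can be made there. The identities $c\cdot Jv_\nu=p_\nu$ are preserved.

By density and (P3), every $v\in T$ satisfies $c\cdot Jv\ge0$ $\mu$-almost everywhere.

*Step 4: the integral formula.* We claim that, if $h$ is compatible and the negative part of $c\cdot Jh$ is $\mu$-integrable, then

$$\omega(h)=\int c\cdot Jh\,d\mu .\tag{8}$$

Let $r'(x)$ be the largest $j\le r(x)$ such that $J^jh(x)$ exists and lies in $S_j(x)$. The value $j=0$ always qualifies, because $k$-polar sets are empty. By compatibility, $r'$ is an order function. By (6), $r'=r$ $\mu$-almost everywhere.

For each $x$, choose $t(x)$ with $J^{r'(x)}h(x)=\sum_\nu t_\nu(x)J^{r'(x)}v_\nu(x)$. Then $\sum_\nu t_\nu p_\nu=c\cdot Jh$ $\mu$-almost everywhere. Apply (7) with $E=\operatorname{supp}\chi$ and $\Psi=\min(c\cdot Jh,M)$. This gives $\omega(\chi h)\ge\int\chi\Psi\,d\mu$.

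Let $\chi$ run through expanding cutoffs, and then let $M\to\infty$. We obtain $\omega(h)\ge\int c\cdot Jh\,d\mu$. Thus $c\cdot Jh$ is integrable, and the same argument applied to $-h$ proves (8).

Item (i) follows. We take for $\mu_j$, $j\ge1$, the restriction of $\mu$ to $\Delta\cap\{r=j\}$, for $\mu_0$ the rest of $\mu$, and for $c_j$ the corresponding restriction of $c$.

**(ii)** Let $\mathcal R$ be the convex set of elementary reactions $\Lambda$ such that $\omega-\Lambda\ge0$ on $T$. We first show that $\omega$ is in the norm closure of $\mathcal R$. Otherwise, there is $h\in\mathcal F$ with

$$\omega(h)<\inf_{\Lambda\in\mathcal R}\Lambda(h).\tag{9}$$

The set $\mathcal R$ contains all real multiples of the bilateral layers that have order zero or are carried by $\Delta$. By (9), these layers annihilate $h$. We deduce that $h$ is compatible, in three stages.

- The layers $a\delta_x$, with $a\perp S_0(x)$, give $h(x)\in S_0(x)$ for every $x$.
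- Near a point outside $\Delta$, formula $(*)$ and mollification of its coefficients place $\eta h$ in the closed linear span of $T$. This gives the required jet conditions outside $\Delta$.
- Consider the Borel set of points of $\Delta$ where the jets exist but $J^jh(x)\notin S_j(x)$. If it were not $(k-j)$-polar, by (P1) it would carry a nonzero positive measure $\sigma\in H^{-(k-j)}$ with compact support. Take as coefficient the unit vector along the component of $J^jh(x)$ orthogonal to $S_j(x)$. This would give a bilateral layer that is positive on $h$, which is impossible.

Next, Lemma 10 and truncation give compactly supported Borel functions $\theta_l\ge0$ that increase $\mu$-almost everywhere to the indicator of $\{c\cdot Jh<0\}$. They vanish where $|c|>l$, and $\theta_l\mu_j\in H^{-(k-j)}$ for every $j$. Hence

$$\Lambda_l(u):=\int\theta_l\,c\cdot Ju\,d\mu$$

is an elementary reaction. Since $\Lambda_l(v_\nu)\le\int p_\nu\,d\mu=\omega(v_\nu)$, density gives $\Lambda_l\in\mathcal R$. By (9) and monotone convergence,

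$$\omega(h)<-\int(c\cdot Jh)_-\,d\mu .$$

The negative part is thus integrable, so (8) applies and contradicts this inequality.

We can therefore choose an elementary reaction $\omega_1$ such that $\omega-\omega_1$ is non-negative on $T$ and has norm at most $\varepsilon/4$. The whole argument applies again to this remainder. Inductively, we obtain elementary reactions $\omega_\nu$ with

$$\|\omega-\omega_1-\dots-\omega_\nu\|\le\varepsilon2^{-\nu-1}.$$

The triangle inequality gives (ii).

**(iii)** Apply the isomorphism $(\gamma L)^{-1}$ to the series in (ii). On compactly supported elements of $\mathcal F^*$, it is convolution with $\gamma^{-1}g$.

**(iv)** The feasible set is convex, so its tangent vectors form the closed cone generated by the differences $f-f^o$. For $\eta\in\mathcal D_+$ and small $t>0$, the function $f^o+t\eta(f-f^o)$ is feasible. Hence this cone is $T$. Consequently, $S_0(x)$ is parallel to the affine hull of $\{f(x):f\text{ feasible}\}$, which does not depend on $f^o$.

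These facts hold at any feasible $f^o$. Each of (i) and (ii) implies $\omega\ge0$ on $T$. Therefore, for every feasible $f$,

$$\mathcal E(f)-\mathcal E(f^o)=\mathcal E(f-f^o)+2\omega(f-f^o)\ge0 .\qquad\blacksquare$$

Items (i) and (ii) hold, with the same proof, for any Fréchet differentiable objective, with $\omega$ its derivative. In particular, one can add supervised examples with a smooth loss.

## 4. Case studies

### 4.1 Qualified constraints

Let $\mathcal O\subseteq\mathcal X$ be open. Suppose that, on $\mathcal O$, the sets $K(x)$ are defined by finitely many functions $\phi_i$ of class $\mathcal C^{k+1}$, each imposed as $\phi_i=0$ or as $\phi_i\ge0$. Put $a_i:=\nabla_f\phi_i(\cdot,f^o)$.

**Corollary 6** [THE JACOBIAN CASE] *Let $f^o$ be a local minimizer. Suppose that, at each $x\in\mathcal O$, the vectors $a_i(x)$ with $\phi_i(x,f^o(x))=0$ are linearly independent. Then $\Delta\cap\mathcal O=\emptyset$, so only layers of order zero occur in $\mathcal O$. Moreover,*

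$$\gamma Lf^o+\sum_i\lambda_ia_i=0\quad\text{on }\mathcal O,$$

*with $\lambda_i\in H^{-k}_{\rm loc}(\mathcal O)$. The multiplier of a unilateral constraint is a non-positive measure, carried by the set where that constraint is active. If $f^o\in\mathcal C^{2k}$, the multipliers are continuous functions.*

**Proof.** Fix $x_0\in\mathcal O$, and let $I$ index the constraints that vanish there. On a small ball $B$ about $x_0$, let $A$ be the matrix with rows $a_i'$, $i\in I$. Let $R:=A'(AA')^{-1}$, with columns $R_i$.

Let $v\in\mathcal F$ have compact support in $B$. Suppose that $a_i\cdot v=0$ for bilateral $i$, and $a_i\cdot v\ge0$ for unilateral $i\in I$. Composition with a $\mathcal C^{k+1}$ function is a $\mathcal C^1$ map on $\mathcal W^{k,2}(B)$. So the Implicit Function Theorem gives a solution $z(t)=o(t)$ of

$$\phi_I(\cdot,f^o+tv+Rz)=\phi_I(\cdot,f^o)+tAv .$$

By pointwise local uniqueness, $z(t)$ vanishes where $v$ does. Thus $f^o+tv+Rz(t)$ is feasible for small $t>0$. The conditions on $v$ are stable under multiplication by $\mathcal D_+$, so $v\in T$.

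Let $\xi\in\mathbb R^n$ satisfy the linearized constraints at $x_0$. A cutoff of $RA(x_0)\xi+(\mathrm{Id}-RA)\xi$ is such a $v$, with value $\xi$ at $x_0$. Conversely, every tangent vector satisfies the linearized constraints. Hence $\dim S_0(x_0)$ equals $n$ minus the number of bilateral constraints, and $\Delta\cap\mathcal O=\emptyset$.

On $B$, set $\lambda_i(\theta):=-\omega(\theta R_i)$ for $i\in I$, and $\lambda_i:=0$ otherwise. For a test function $h$, both $\pm(h-RAh)$ belong to $T$. So $\omega(h)=\omega(RAh)=-\sum_i\lambda_i(a_i\cdot h)$.

For unilateral $i\in I$ and $\theta\ge0$, we have $\theta R_i\in T$, whence $\lambda_i\le0$. If $\theta$ is supported where the constraint is inactive, the construction above works for both signs, whence $\lambda_i(\theta)=0$. Linear independence makes these local multipliers agree on overlaps. Finally, $\lambda_i=-R_i\cdot\gamma Lf^o$ is continuous when $f^o\in\mathcal C^{2k}$. ■

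This recovers the Euler-Lagrange equations and the sign conditions of Theorem 18 in Gnecco et al. (2015). For $\mathcal O=\mathbb R^d$ and invertible $L$, it gives (1), with the reactions summed before the convolution.

### 4.2 Convex semialgebraic constraints

**Corollary 7** [CONVEX SEMIALGEBRAIC CONSTRAINTS] *Let the sets $K(x)$ be convex and let the graph of $K$ be semialgebraic. There is a nonzero polynomial, depending only on $K$, whose zero set contains $\Delta$. Outside that zero set, the coefficients of order zero in Theorem 5 satisfy, almost everywhere for their measures,*

$$c(x)\cdot(y-f^o(x))\ge0\quad\text{for all }y\in K(x).$$

**Proof.** The graph of $K$ has a cylindrical decomposition into finitely many $\mathcal C^k$ cells (van den Dries (1998), Chapter 7). Over an open cell $O\subseteq\mathbb R^d$, each cell is the image of some $O\times(0,1)^m$ under a $\mathcal C^k$ diffeomorphism that preserves $x$.

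So $\dim K(x)$ is constant on $O$, and each $y\in K(x)$ is the value at $x$ of a local $\mathcal C^k$ selection $u$ of $K$. By convexity, $f^o+\eta(u-f^o)$ is feasible for a cutoff $0\le\eta\le1$. Thus $y-f^o(x)$ is the value of an admissible variation, and $\dim S_0(x)=\dim K(x)$. This gives $\Delta\cap O=\emptyset$. Applying (3) to a countable dense subset of $T$ gives the inequality. The remaining cells of $\mathbb R^d$ lie in the zero set of a nonzero polynomial. ■

**Example 8** [NON-NEGATIVE INTERPOLATION] Let $n=1$ and $k>d/2+2$. Impose $f\ge0$ on $\mathbb R^d$, and $f(z_\kappa)=y_\kappa\ge0$ at finitely many distinct points. Then $\Delta=\{z_\kappa\}$.

At a positive datum, only the value is constrained. At a zero datum, the closure of the set of feasible jets is defined by zero value, zero gradient, and positive semidefinite Hessian. So (4) gives a positive measure $\sigma$ on $\{f^o=0\}\setminus\Delta$, possibly of infinite mass, and matrices $A_\kappa\succeq0$ with $\operatorname{tr}(A_\kappa D^2f^o(z_\kappa))=0$, such that

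$$\omega(f-f^o)=\int f\,d\sigma+\sum_{\kappa:\,y_\kappa=0}\operatorname{tr}\big(A_\kappa D^2f(z_\kappa)\big)$$

for every feasible $f$. By Theorem 5 (iv), this condition characterizes the minimizers among the feasible functions.

### 4.3 Sharpness of the representation

**Proposition 9** [SHARPNESS] *Let $\mathcal X=\mathbb R^d$, $n=1$, $\gamma=1$, and let $L$ be invertible.*

*(i) If $k\ge2$, there is a convex problem, with one polynomial holonomic constraint and one interpolation condition, whose reaction is not a limit of finite sums of layers of order at most $k-2$ carried by $\Gamma$.*

*(ii) There is a convex problem whose reaction is not a finite sum of normal layers.*

**Proof.** We endow $H^k$ with the inner product associated with $\mathcal E$.

(i) Let $B$ be the open unit ball, let $\psi(x):=1-|x|^2$, and let $H_0$ be the closure of $\mathcal C_0^\infty(B)$. Take a test function $h_0$ equal to $\psi^{k-1}$ near $\overline B$, and let $h_1$ be its projection onto $H_0$. The normal derivative of order $k-1$ of $h_0$ does not vanish on $\partial B$. Hence $h_1(z)\ne h_0(z)$ for some $z\in B$.

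Let $G\in H_0$ represent evaluation at $z$ on $H_0$, and set $f^o:=G/G(z)$. By boundary regularity for the strongly elliptic Dirichlet problem, the restriction of $f^o$ to $B$ is smooth up to $\partial B$ away from $z$. Its derivatives of order less than $k$ vanish on $\partial B$. So, for large $M$, we have $|f^o|<M|\psi|^k$ outside $\partial B$. Impose

$$M^2\psi(x)^{2k}-f(x)^2\ge0\quad\text{on }\mathbb R^d,\qquad f(z)=1 .$$

For a feasible $f$, the derivatives of order less than $k$ have zero trace on $\partial B$, so $1_Bf\in H_0$. Hence $\omega(f)=\omega(1_Bf)=1/G(z)=\omega(f^o)$. Thus $f^o$ is the minimizer, and $\Gamma=\partial B\cup\{z\}$.

Let $\zeta\in\mathcal C_0^\infty(B)$ equal $1$ near $z$, and put $h:=(1-\zeta)h_0$. Then $J^{k-2}h=0$ on $\Gamma$, so all the layers in question annihilate $h$. However,

$$\omega(h)=\big(h_1(z)-h_0(z)\big)/G(z)\ne0 .$$

(ii) Choose distinct nonzero points $x_\nu,x_\nu'\to0$ with $\|\delta_{x_\nu}-\delta_{x'_\nu}\|_{H^{-k}}\le2^{-\nu}$. Put $\omega:=\sum_\nu(\delta_{x_\nu}-\delta_{x'_\nu})$ and $f^o:=L^{-1}\omega$. Then $f^o$ is the minimizer under the constraints $f=f^o$ at these points.

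Near each of them, a normal layer is a multiple of a Dirac mass. Since $c$ is bounded and $\sigma$ is finite, these multiples are absolutely summable. The coefficients of $\omega$ are not. ■

## 5. Conclusions and open issues

For $k>d/2$, the reaction of arbitrary hard holonomic constraints is a convergent series of exact pointwise reactions. Removing the Jacobian condition requires derivatives of the Green function, of order up to $k-1$, on a nowhere dense set.

The result has two limitations. For non-convex constraints, it involves only the variations that can be localized, and it gives little information where the cone $T$ is small. Moreover, the proof of (ii) uses separation, so it does not provide an algorithm for finding the layers. It remains open whether a finite sum of layers suffices for convex semialgebraic constraints on a compact set.

## Appendix A. Technical lemmas

The first lemma is known (see Baras and Pierre (1984)). We include its short proof.

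**Lemma 10** *If a finite positive measure $\mu$ vanishes on $s$-polar sets, there are Borel functions $0\le\theta_l\le1$, increasing to $1$ $\mu$-almost everywhere, such that $\theta_l\mu\in H^{-s}$.*

**Proof.** The functional $u\mapsto\int u_+\,d\mu$ is sublinear on $H^s$. It is lower semicontinuous by (P3) and Fatou's lemma, so it is the supremum of its continuous linear minorants. Each minorant has the form $\theta\mu$, with $0\le\theta\le1$. Testing on cutoffs shows that $\int\theta\,d\mu$ can be made arbitrarily close to $\mu(\mathbb R^d)$. By (P1), the maximum of two such functions $\theta$ again gives a measure in $H^{-s}$. Taking successive maxima completes the proof. ■

**Lemma 11** *Let $\beta_l\ge0$, with $\beta_0>0$, $\sum_l\beta_l=\infty$, and $\sum_l2^{-l}\beta_l<\infty$. Put $\Phi_i:=\sum_l\beta_l\min(1,2^{i-l})$. Then $\sum_i\beta_i/\Phi_i=\infty$.*

**Proof.** Let $R_i:=\sum_{l>i}2^{i-l}\beta_l$, $\vartheta_i:=R_i/\Phi_i\in[0,1]$, and $\epsilon_i:=\beta_i/\Phi_i$. Then

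$$R_{i+1}=2R_i-\beta_{i+1},\qquad\Phi_{i+1}=(1+\vartheta_i)\Phi_i,\qquad\vartheta_{i+1}=\frac{2\vartheta_i}{1+\vartheta_i}-\epsilon_{i+1}.$$

Suppose that $\sum_i\epsilon_i<\infty$. If $\vartheta_i\le1/2$ for all large $i$, then eventually $\vartheta_{i+1}\ge\frac43\vartheta_i-\epsilon_{i+1}$. Summing gives $\sum_i\vartheta_i<\infty$. So $\Phi_i$ is bounded, which contradicts $\sum_l\beta_l=\infty$.

Otherwise, $\vartheta_i>1/2$ for all large $i$, because this inequality propagates once $\epsilon_{i+1}<1/6$. Then $\beta_i\le2\epsilon_iR_i$, so $2R_i\le(1+2\epsilon_{i+1})R_{i+1}$. Hence $2^{-i}R_i$ stays bounded away from zero, although it is the tail of a convergent series. ■

The last lemma turns linear relations between jets at single points into an approximate relation in $\mathcal F$. The partition of unity can be made subordinate to any prescribed neighborhoods. This freedom is what allows us to control integrals against $\mu$ in the proof of Theorem 5.

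**Lemma 12** *Let $h,v_1,v_2,\dots\in\mathcal F$, let $E$ be compact, and let $r$ be an order function. Suppose that each $x\in E$ has a finitely supported real sequence $t(x)$ such that*

$$J^{r(x)}h(x)=\sum_\nu t_\nu(x)J^{r(x)}v_\nu(x).$$

*Then there are smooth functions $\tau_{x,\nu}$, bounded with all their derivatives and zero for large $\nu$ (depending on $x$), such that $\tau_{x,\nu}(x)=t_\nu(x)$ and the following holds. For every $\varepsilon>0$ and every choice of neighborhoods $N_x$ of the points $x\in E$, there are finitely many $w_x\in\mathcal D_+$, supported in $N_x$, with*

$$\sum_xw_x\le1,\qquad\sum_xw_x=1\ \text{on }E,\qquad\Big\|\sum_xw_x\Big(h-\sum_\nu\tau_{x,\nu}v_\nu\Big)\Big\|_{\mathcal F}\le\varepsilon .$$

**Proof.** Put $v_0:=h$. Once the $\tau_{x,\nu}$ are chosen, we write $u_x:=h-\sum_{\nu\ge1}\tau_{x,\nu}v_\nu$.

*Step 1: one more derivative almost everywhere.* Let $A_M(y)$ be the matrix with columns $J^{k-1}v_\nu(y)$, $0\le\nu\le M$. Its entries belong to $H^1$. They are therefore approximately differentiable almost everywhere, and their approximate and weak derivatives agree.

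Up to a null set, $\mathbb R^d$ is a finite union of measurable sets $Y$, on each of which $A_M$ has constant rank and a fixed nonzero minor of that size. By Cramer's rule, $\ker A_M$ has on $Y$ a basis that is rational in the entries. Hence, at almost every $x\in Y$, every vector of $\ker A_M(x)$ is the value at $x$ of a function $\xi$ that is approximately differentiable at $x$ and satisfies $A_M\xi=0$ on $Y$.

Put $z_\beta:=\sum_\nu\xi_\nu(x)D^\beta v_\nu(x)$, so that $z_\beta=0$ for $|\beta|<k$. Differentiating $A_M\xi=0$ at a density point of $Y$ gives

$$\sum_\nu\partial_l\xi_\nu(x)D^\alpha v_\nu(x)=-z_{\alpha+e_l},\qquad|\alpha|<k .$$

Define $\tilde\xi_\nu(y):=\xi_\nu(x)+k^{-1}\nabla\xi_\nu(x)\cdot(y-x)$. By Leibniz' rule,

$$D^\beta\Big(\sum_\nu\tilde\xi_\nu v_\nu\Big)(x)=\Big(1-\frac{|\beta|}{k}\Big)z_\beta=0,\qquad|\beta|\le k .$$

Let $Z$ be a Lebesgue-null set containing the exceptional points for all $M$, the set $\{r<k-1\}$, and the points where some $J^kv_\nu$ does not exist.

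- For $x\in E\setminus Z$, apply the construction to the vector $(1,-t(x))$ and take $\tau_{x,\nu}:=-\tilde\xi_\nu/\tilde\xi_0$ near $x$. Then $J^ku_x(x)=0$.
- For $x\in E\cap Z$, take the constants $\tau_{x,\nu}:=t_\nu(x)$.

*Step 2: two majorants.* From now on, a *cube* is a closed dyadic cube of side at most $1$ that meets $E$. Let $B$ be a ball containing the concentric triple $3Q$ of every cube $Q$.

There is a non-negative $G\in L^2$ with the following properties:

- $G\ge1$ on $B$, and $|D^kv_\nu|\le C_\nu G$ for every $\nu\ge0$;
- $U_{k-j}G=\infty$ on $\{r<j\}$, for $1\le j\le k-1$;
- $G(y)\to\infty$ as $y\to x$, for every $x\in Z$.

Indeed, one adds $1_B$, small multiples of the $|D^kv_\nu|$, the functions given by (P2), and the indicators of open sets that contain $Z$ and have measure at most $4^{-m}$, $m\ge1$.

Fix $\delta>0$; note that $G$ does not depend on it. Let $W_M$ list the derivatives of $v_0,\dots,v_M$ up to order $k$. By Lusin's theorem, there is an open set $O_M\supseteq Z$ such that $\|MW_M1_{O_M}\|_{L^2}\le\delta2^{-M}$ and the restriction of $W_M$ to its complement is continuous. Set

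$$F:=\delta1_B+\sum_{M\ge1}M|W_M|1_{O_M},\qquad\|F\|_{L^2}\le C\delta .$$

After shrinking $N_x$, we have

$$|D^ku_x|\le F\quad\text{almost everywhere on }N_x.\tag{10}$$

To see this, choose $M$ such that $u_x$ involves only $v_0,\dots,v_M$ and $|D^ku_x|\le M|W_M|$. Then the bound holds on $O_M$, which suffices if $x\in O_M$. If $x\notin O_M$, then $D^ku_x(x)=0$, and by continuity $|D^ku_x|\le\delta$ at the nearby points outside $O_M$.

*Step 3: local polynomials.* For a cube $Q$ of side $\ell$, let $P_Qu$ be the polynomial of degree less than $k$ such that $\int_{3Q}D^\alpha(u-P_Qu)=0$ for $|\alpha|<k$. Put

$$\pi_Q(u):=\ell^{-k}\sup_{3Q}|P_Qu| .$$

A *branch* is a sequence of cubes $Q_0\supset Q_1\supset\dots$ of sides $2^{-i}$. It shrinks to a point $x\in E$. Let $a_i:=\operatorname{avg}_{3Q_i}|D^ku|$ and $y_{i,\alpha}:=D^\alpha P_{Q_i}u(x)$. Poincaré's inequality and the equivalence of norms on polynomials give

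$$|y_{i+1,\alpha}-y_{i,\alpha}|\le C2^{-i(k-|\alpha|)}a_i .\tag{11}$$

Suppose that $J^ju(x)=0$ and $\sum_i2^{-is}a_i<\infty$, where $s:=k-j\ge1$. For $|\alpha|\le j$, the average of $D^\alpha P_{Q_i}u$ on $3Q_i$ equals that of $D^\alpha u$, so it tends to zero. By Taylor's formula and (11), this average differs from $y_{i,\alpha}$ by at most

$$C\sum_{\beta\ne0}2^{-i|\beta|}|y_{i,\alpha+\beta}|\le C_u2^{-i}+C\sum_{l<i}2^{l-i}2^{-ls}a_l\longrightarrow0 .$$

Hence $y_{i,\alpha}\to0$ for $|\alpha|\le j$. Summing (11) from $i$ to infinity when $|\alpha|\le j$, and from $0$ to $i-1$ otherwise, we obtain

$$\pi_{Q_i}(u)\le C\sum_{l\ge i}2^{(i-l)s}a_l+C_u1_{\{s>1\}}\Big(2^{i(s-1)}+\sum_{l<i}2^{(i-l)(s-1)}a_l\Big).\tag{12}$$

*Step 4: weights.* Let $\hat A_Q$ be the maximum of $\operatorname{avg}_{3Q'}G$ over the cubes $Q'\supseteq Q$. Let $b_Q\ge0$ be the increment of $\hat A_Q$ over its value at the parent of $Q$, with $b_Q:=\hat A_Q$ for unit cubes. Then $\sum_Qb_Q1_Q\le\mathcal MG$ almost everywhere, where $\mathcal M$ is the uncentered Hardy-Littlewood maximal operator over all cubes of $\mathbb R^d$.

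Let $\tilde\kappa_Q$ be the supremum of the numbers $\kappa\in[0,1]$ such that, for some $x\in E$,

$$3Q\subseteq N_x\quad\text{and}\quad\kappa\,\pi_Q(u_x)\le\delta(b_Q+\kappa).\tag{13}$$

If there are no such numbers, put $\tilde\kappa_Q:=0$. We claim that $\sum_i\tilde\kappa_{Q_i}=\infty$ along every branch. Let $x$ be the limit of the branch, so that $3Q_i\subseteq N_x$ for large $i$.

If $x\notin Z$, then $a_i\to0$ for $u=u_x$. Formula (12) with $s=1$ gives $\pi_{Q_i}(u_x)\to0$, so $\tilde\kappa_{Q_i}=1$ eventually.

If $x\in Z$, let $j\le k-1$ be the largest integer with $U_{k-j}G(x)<\infty$. The value $j=0$ qualifies, since $k>d/2$. By the choice of $G$, we have $j\le r(x)$, so $J^ju_x(x)=0$. Put

$$s:=k-j,\qquad A_i:=\operatorname{avg}_{3Q_i}G,\qquad\beta_i:=2^{-i(s-1)}b_{Q_i}.$$

We have $b_{Q_i}\le A_i\le\sum_{l\le i}b_{Q_l}$, and the cubes $3Q_i$ are comparable to balls about $x$. Hence $\sum_i2^{-i}\beta_i\le\sum_i2^{-is}A_i<\infty$. Moreover, $\sum_i\beta_i=\infty$. For $s>1$ this follows from $U_{s-1}G(x)=\infty$, and for $s=1$ from $A_i\to\infty$.

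Insert $a_i\le C_x\sum_{l\le i}b_{Q_l}$ into (12), sum the geometric series, and use $\beta_0\ge1$. In the notation of Lemma 11, the result is

$$\pi_{Q_i}(u_x)\le C_x2^{i(s-1)}\Phi_i .$$

So $\tilde\kappa_{Q_i}\ge\min\big(1,\delta\beta_i/(C_x\Phi_i)\big)$ for large $i$, and Lemma 11 proves the claim.

Starting from the unit cubes, define recursively

$$\kappa_Q:=\min\Big(\tfrac12\tilde\kappa_Q,\ 1-\sum_{Q'\supsetneq Q}\kappa_{Q'}\Big).$$

Along every branch, the sum of these weights reaches $1$ after finitely many steps. By König's lemma, only finitely many weights are nonzero. Condition (13) is preserved when $\kappa$ decreases, so each positive $\kappa_Q$ satisfies it for some point $x(Q)$. Write $u_Q:=u_{x(Q)}$. Then $\sum_Q\kappa_Q1_Q\ge1$ on $E$ and, almost everywhere,

$$\sum_Q\kappa_Q1_Q\le1,\qquad\sum_Q\kappa_Q\pi_Q(u_Q)1_Q\le\delta(\mathcal MG+1_B).\tag{14}$$

*Step 5: the partition of unity.* Let $\zeta_Q$ be rescaled copies of one cutoff with values in $[0,1]$, equal to $1$ on $Q$ and supported in $3Q$. Let $\rho_i$ be the sum of $\kappa_Q\zeta_Q$ over the cubes of side $2^{-i}$. Fix a smooth non-decreasing $\Theta$, with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. For $Q$ of side $\ell=2^{-i}$, put

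$$w_Q:=\kappa_Q\zeta_Q\int_0^1\Theta'\Big(\sum_{l<i}\rho_l+t\rho_i\Big)dt\ \in\mathcal D_+ .$$

By telescoping, $\sum_Qw_Q=\Theta(\sum_i\rho_i)$. This sum is at most $1$, and it equals $1$ on $E$.

The triples of the cubes of one generation have bounded overlap, so $|D^\beta\rho_l|\le C2^{l|\beta|}$. The chain rule then gives $|D^\beta w_Q|\le C\kappa_Q\ell^{-|\beta|}$ for $|\beta|\le k$. Let $e:=\sum_Qw_Qu_Q$. By Leibniz' rule and (10),

$$|D^ke|\le F+C\sum_Q\kappa_QR_Q,\qquad R_Q:=1_{3Q}\sum_{|\alpha|<k}\ell^{|\alpha|-k}|D^\alpha u_Q| .$$

Choose $1<q<2$, with conjugate exponent $q'$, such that $1/q-1/q'<1/d$. The Sobolev-Poincaré inequality and (10) give

$$\big(\operatorname{avg}_{3Q}R_Q^{q'}\big)^{1/q'}\le C\pi_Q(u_Q)+C\big(\operatorname{avg}_{3Q}F^q\big)^{1/q}.$$

The operator $\mathcal M_q\varphi:=(\mathcal M|\varphi|^q)^{1/q}$ is bounded on $L^2$. For non-negative $\varphi\in L^2$, Hölder's inequality and (14) yield

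$$\sum_Q\kappa_Q\int R_Q\varphi\le C\int\sum_Q\kappa_Q1_Q\big(\pi_Q(u_Q)+\mathcal M_qF\big)\mathcal M_q\varphi\le C\delta\,(1+\|G\|_{L^2})\|\varphi\|_{L^2}.$$

Since $e$ is supported in $B$, duality and Poincaré's inequality give $\|e\|_{\mathcal F}\le C\delta(1+\|G\|_{L^2})$, with $C$ independent of $\delta$. It remains to take $\delta$ small and to set $w_x:=\sum_{Q:\,x(Q)=x}w_Q$. ■
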